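\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\PsP}{\mathrm{P}^{\#\mathrm{P}}}
\newcommand{\PosSLP}{\mathrm{PosSLP}}

\title{On the Hardness of Cyclotomic Polynomials\\ and the Radical Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

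\begin{document}
\maketitle

\begin{abstract}
The \emph{radical conjecture} says that if a polynomial has a short straight-line program, then so does its squarefree part. A constructive form of it underlies the conditional NP-hardness of PosSLP, and through that, recent lower bounds for training deep neural networks.

We show that the radical conjecture is false unless the polynomial hierarchy collapses. The main step is a lower bound for a classical family: unless $\NP\subseteq\Ppoly$, the cyclotomic polynomials $\Phi_N$ have no straight-line programs of length $\poly(\log N)$. We prove it by constructing a single integer $N$ such that the values of $\Phi_N$ at roots of unity decide 3-colorability for all bounded-degree graphs of a given size. It follows that short programs are not preserved by greatest common divisors or by irreducible factors either. Under the generalized Riemann hypothesis, these results extend to programs with arbitrary complex constants. We also show that the constructive form of the conjecture implies $\PsP=\BPP$. Hence the lower bounds for deep networks that assume it together with $\NP\not\subseteq\BPP$ have contradictory hypotheses.
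\end{abstract}

\section{Introduction}

A deep network that can multiply can produce numbers with exponentially many digits. Deciding the sign of its output is then as hard as PosSLP, the problem of deciding the sign of an integer given by a straight-line program \cite{ABKM}. Doron-Arad \cite{DA} used this connection to argue that training deep networks over a discrete parameter space is not in NP. Doron-Arad and Mossel \cite{DM} used it to argue that, for polynomial activations, the sign of a gradient coordinate cannot be found in BPP.

Both arguments need PosSLP to be hard, and no unconditional NP-hardness proof is known. They rely on a theorem of B\"urgisser and Jindal \cite{BJ}, and so they make two assumptions: that $\NP\not\subseteq\BPP$, and that a constructive form of the radical conjecture of Dutta, Saxena and Sinhababu \cite{DSS} holds. That conjecture comes from a basic problem of algebraic complexity, namely which factors of an easy polynomial of exponential degree are themselves easy.

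This raises three questions. (i) Do the naturally defined factors of an easy polynomial, such as its radical and its irreducible factors, have short programs? (ii) Can the two assumptions above hold together? (iii) Is there a weaker hypothesis that still makes PosSLP hard? We first fix the definitions.

\subsection{Straight-Line Programs and Radicals}

\paragraph{The Model:} A \emph{straight-line program (SLP)} starts from $1$ and $x$. At each step it adds, subtracts or multiplies two polynomials that it already has. For $f\in\Z[x]$, let $\tau(f)$ be the least number of steps that produce $f$. Let $L(f)\le\tau(f)$ be the least number when all complex constants are also available at the start. Both measures extend to several variables.

\paragraph{Radicals:} The \emph{radical} $\rad(f)$ is the product of the distinct irreducible factors of $f$. We only take radicals of monic polynomials, and we take them to be monic. The conjecture has been stated in three forms.

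\begin{conjecture}[Radical conjecture]\label{con:rad}\leavevmode
\begin{enumerate}
\item[(A)] \textnormal{\cite{DSS}} Every nonzero complex polynomial $f$ satisfies
\[
\min\{\deg\rad(f),\,L(\rad(f))\}\le\poly(L(f)).
\]
\item[(B)] \textnormal{\cite{BJ}} Every nonzero $f\in\Z[x]$ satisfies $\tau(\rad(f))\le\poly(\tau(f))$.
\item[(C)] \textnormal{\cite{BJ}} In addition to \textnormal{(B)}, a randomized polynomial-time algorithm converts an SLP of length $s$ for $f$ into an SLP for $\rad(f)$, with failure probability $O(s^{-1-\varepsilon})$ for some $\varepsilon>0$.
\end{enumerate}
\end{conjecture}

Form (C) is the \emph{constructive univariate radical conjecture} assumed in \cite{BJ,DA,DM}.

\paragraph{Cyclotomic Polynomials:} The polynomial $\Phi_N$ is the monic polynomial whose roots are the primitive $N$-th roots of unity. We write $\Psi_N=(x^N-1)/\Phi_N$. An $N$-th root of unity is non-primitive exactly when it is an $(N/p)$-th root of unity for some prime $p\mid N$. Hence
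\begin{equation}\label{eq:psi}
\Psi_N=\rad\Big(\prod_{p\mid N}\big(x^{N/p}-1\big)\Big).
\end{equation}
By repeated squaring, the product in \eqref{eq:psi} has an SLP of length $O(\log^2N)$.

\subsection{Our Results}

\paragraph{Hardness of Cyclotomic Polynomials}
Our main result is that $\Phi_N$ and $\Psi_N$ are hard. It concerns the existence of short programs, so it allows unlimited time to design a program for a given $N$. GRH denotes the generalized Riemann hypothesis for number fields.

\begin{theorem}\label{thm:main}
For every $k\ge2$ there is a product $N_k$ of $k$ distinct primes, with $\log N_k=O(k^5\log k)$, that has the following property. If $h\in\{\Phi_{N_k},\Psi_{N_k}\}$ and $\tau(h)\le s$, then 3-colorability of graphs with $k$ edges and maximum degree at most $4$ has Boolean circuits of size $\poly(s,k)$. Under \textnormal{GRH}, the same holds with $L$ in place of $\tau$.
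\end{theorem}

Thus, unless $\NP\subseteq\Ppoly$, neither $\tau(\Phi_N)$ nor $\tau(\Psi_N)$ is bounded by a polynomial in $\log N$. Under the non-uniform Exponential Time Hypothesis, both are $2^{\Omega(k)}$ for infinitely many $N=N_k$. For comparison, the M\"obius product formula for $\Phi_{N_k}$ has $2^k$ factors. The theorem gives a negative answer to question (i).

\begin{corollary}\label{cor:factors}
Assume $\NP\not\subseteq\Ppoly$. Then the $\tau$-complexity of each of the following cannot be bounded by a polynomial in that of the given integer polynomials:
\begin{enumerate}
\item[(a)] the radical of a univariate polynomial;
\item[(b)] a factor of a univariate polynomial that is irreducible over $\Q$;
\item[(c)] the greatest common divisor of two univariate polynomials;
\item[(d)] a factor of a bivariate polynomial that is irreducible over $\C$.
\end{enumerate}
Under \textnormal{GRH}, the same holds for $L$.
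\end{corollary}

\paragraph{The Radical Conjecture}
Applied to other products of binomials, the method shows that the conjecture would make counting easy as well.

\begin{theorem}\label{thm:radical}
Conjecture~\ref{con:rad}\textnormal{(B)} implies $\PsP\subseteq\Ppoly$. Under \textnormal{GRH}, so does Conjecture~\ref{con:rad}\textnormal{(A)}.
\end{theorem}

For the constructive form the collapse is uniform, and the proof is much easier. This settles question (ii) with no unproved assumption.

\begin{theorem}\label{thm:constructive}
Conjecture~\ref{con:rad}\textnormal{(C)} implies $\PsP=\BPP$. In particular, it contradicts $\NP\not\subseteq\BPP$.
\end{theorem}

\paragraph{Programs with Division}
Finally, we turn to question (iii). Hardness of PosSLP follows from a hypothesis that asks for no algorithm, concerns one family of polynomials, and allows division. By \eqref{eq:psi}, it is implied by Conjecture~\ref{con:rad}(B).

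\begin{theorem}\label{thm:division}
Suppose that for every squarefree $N$ we can write $\Phi_N=A/B$ with $A,B\in\Z[x]$ and $\tau(A),\tau(B)\le\poly(\log N)$. Then $\NP\subseteq\mathrm{P}^{\PosSLP}/\mathrm{poly}$.
\end{theorem}

\subsection{Discussion}

We comment on what these results do and do not show.

\paragraph{Deep Networks:} The main theorem of \cite{BJ} derives $\NP\subseteq\BPP$ from Conjecture~\ref{con:rad}(C) and $\PosSLP\in\BPP$. By Theorem~\ref{thm:constructive}, the first hypothesis suffices, so that statement carries no information about PosSLP. For the same reason, Theorem~1.1 of \cite{DA} and the gradient-sign lower bound of \cite{DM} hold only vacuously. This does not make training easy. The two-layer results of \cite{DA} and the $\#$P-hardness results of \cite{DM} do not use the conjecture and are unaffected.

\paragraph{PosSLP:} We do not determine whether PosSLP is NP-hard. Theorem~\ref{thm:division} is best read as a dichotomy: either PosSLP is NP-hard under non-uniform reductions, or cyclotomic polynomials remain hard when division is allowed. We see no reason to believe its hypothesis. The proof of Theorem~\ref{thm:main} does not refute it, because $A$ and $B$ might vanish to exponential order at all of our test points.

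\paragraph{The Choice of $N$:} The prime factors of $N_k$ lie in carefully chosen residue classes. It remains open whether $\Phi_N$ is hard for every $N$ with many prime factors, for example the product of the first $k$ primes.

\paragraph{Constants:} GRH is used only to move arbitrary complex constants into a small finite field. None of the statements about $\tau$ depends on it.

\subsection{Previous Work}

Kaltofen \cite{Kal} proved that the factors of $f$ have programs of length polynomial in $L(f)$ and $\deg f$. B\"urgisser \cite{Bur04} replaced $\deg f$ by the degree of the factor, for approximate computation. Dutta, Saxena and Sinhababu \cite{DSS} replaced it by $\deg\rad(f)$, and proposed Conjecture~\ref{con:rad}(A).

In the other direction, Lipton and Stockmeyer \cite{LS} showed that some divisors of $x^{2^n}-1$ are exponentially hard. This rests on the doubly exponential number of divisors. It does not apply to radicals, greatest common divisors or irreducible factors, of which there are too few. Lipton \cite{Lip} derived lower bounds for polynomials with many rational roots from the hardness of factoring integers. We know of no earlier superpolylogarithmic lower bound for $\tau(\Phi_N)$ under a standard assumption.

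Plaisted \cite{Pla77,Pla84} introduced the encoding of truth assignments by the divisors of a squarefree integer. He used it to prove NP-hardness of problems on greatest common divisors and least common multiples of sparse polynomials. Counting versions are due to von zur Gathen, Karpinski and Shparlinski \cite{GKS}, and the encoding is also the basis of \cite{BJ}. Our Lemma~\ref{lem:hit} is a form of it. Theorem~\ref{thm:constructive} adds only the observation that the degree of the relevant radical can be read from its program.

In all of these reductions the polynomial depends on the instance. They can show that a short program is hard to find, but they say nothing about whether one exists. The new step in Theorems~\ref{thm:main} and~\ref{thm:radical} is to fix the polynomial and put the instance into the evaluation point. For this we use the expansion of $\log|\Phi_N(\zeta)|$ in Dirichlet characters, which appears in work of Bzd\c{e}ga, Herrera-Poyatos and Moree \cite{BHM}. The removal of complex constants follows B\"urgisser \cite{Bur00}.

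PosSLP was introduced by Allender, B\"urgisser, Kjeldgaard-Pedersen and Miltersen \cite{ABKM}, who placed it in the counting hierarchy. Meiburg \cite{Mei} recently placed it in $\BPP^{\mathrm{PP}}$.

\paragraph{Organization:} Section~\ref{sec:prelim} collects notation and the results that we cite. Section~\ref{sec:main} proves Theorem~\ref{thm:main} and its corollary. Section~\ref{sec:rad} treats the radical conjecture, and Section~\ref{sec:div} proves Theorem~\ref{thm:division}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations}
Let $\zeta_m=\exp(2\pi\ii/m)$. The \emph{weight} of an integer polynomial is the sum of the absolute values of its coefficients. Weight is submultiplicative. A monic divisor of $x^N-1$ has weight at most $2^N$, since all its roots have absolute value $1$. An SLP of length $s$ that starts from $1$ and variables computes a polynomial of degree at most $2^s$ and weight at most $2^{2^s}$. All graphs are simple.

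\paragraph{Complexity}
The class $\Ppoly$ consists of the languages with Boolean circuits of polynomial size. If $\NP\subseteq\Ppoly$, the polynomial hierarchy collapses \cite{KL}. Deciding 3-colorability is NP-complete on graphs of maximum degree $4$ \cite{GJS}. Counting the vertex covers of a graph, or equivalently its independent sets, is $\#$P-complete \cite{Val}.

The non-uniform Exponential Time Hypothesis states that, for some $\beta>0$, 3-SAT on $n$ variables has no circuits of size $O(2^{\beta n})$. The standard reduction to 3-colorability with maximum degree $4$ has linear size. By the sparsification lemma \cite{IPZ}, the hypothesis therefore gives a $\beta'>0$ such that this problem has no circuits of size $O(2^{\beta'k})$, where $k$ is the number of edges.

\paragraph{Number Theory}
A \emph{character modulo $m$} is a homomorphism $\chi:(\Z/m)^*\to\C^*$. It is \emph{even} if $\chi(-1)=1$, and \emph{odd} otherwise. If $m$ is squarefree, then $\chi$ is a product of characters modulo the primes dividing $m$, and it is \emph{primitive} exactly when all of these are nontrivial. The next statement combines the classical formula for the value at $1$ of a Dirichlet $L$-function with the non-vanishing of that value.

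\begin{theorem}[Dirichlet; see {\cite[Chapter 4]{Was}}]\label{thm:dirichlet}
If $m>1$ and $\chi$ is a primitive even character modulo $m$, then
\[
\Lambda(\chi):=\sum_{a\in(\Z/m)^*}\overline{\chi(a)}\,\log|\zeta_m^a-1|\ne0 .
\]
\end{theorem}

Linnik's theorem \cite{Lin} states that every invertible residue class modulo $m\ge2$ contains a prime of size at most $m^{O(1)}$. We use it in the following form.

\begin{lemma}\label{lem:primes}
For $m\ge2$ and $t\ge1$, every invertible class modulo $m$ contains $t$ distinct primes of size at most $(mt)^{O(1)}$.
\end{lemma}

\begin{proof}
Take a prime $r$ with $mt<r\le2mt$. For $j=1,\dots,t$, apply Linnik's theorem to the class modulo $mr$ that equals the given class modulo $m$ and equals $j$ modulo $r$.
\end{proof}

The last cited result is needed only for the measure $L$.

\begin{theorem}[\cite{Koi,Bur00}]\label{thm:grh}
Assume \textnormal{GRH}. Consider at most $2^t$ integer polynomials in at most $t$ variables, each of degree at most $2^t$ and weight at most $2^{2^t}$. If they have a common zero over $\C$, then they have a common zero over $\F_P$ for some prime $P$ with $\poly(t)$ bits.
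\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Let $m>1$ be coprime to a squarefree integer $N$. The value $\Phi_N(\zeta_m)$ depends only on the residues modulo $m$ of the primes dividing $N$. We choose these primes once, so that different moduli $m$ see the incidence matrices of different graphs. The value is then $1$ exactly when the graph has no 3-coloring.

We start with a criterion for such values. Let $m>1$ be odd and squarefree, and let $G=(\Z/m)^*$. We write elements of the group ring $\Z[G]$ as $\alpha=\sum_{a\in G}\alpha_a[a]$, with $1=[1]$. Define
\[
U(\alpha)=\prod_{a\in G}(\zeta_m^a-1)^{\alpha_a},
\qquad
\chi(\alpha)=\sum_{a\in G}\alpha_a\chi(a).
\]
Then $U(\alpha+\beta)=U(\alpha)U(\beta)$, and each character $\chi$ gives a ring homomorphism $\Z[G]\to\C$.

\begin{lemma}\label{lem:units}
With this notation, the following hold.
\begin{enumerate}
\item[(a)] If $d$ is squarefree and coprime to $m$, then $\Phi_d(\zeta_m)=U\big(\prod_{p\mid d}([p]-1)\big)$.
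\item[(b)] If $\chi(\alpha)=0$ for every character $\chi$ modulo $m$, then $U(\alpha)=1$.
\item[(c)] If $\chi(\alpha)\ne0$ for some primitive even $\chi$, then $U(\alpha)$ is not a root of unity.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the M\"obius function. We have
\[
\Phi_d(x)=\prod_{c\mid d}(x^c-1)^{\mu(d/c)}
\quad\text{and}\quad
\prod_{p\mid d}([p]-1)=\sum_{c\mid d}\mu(d/c)[c].
\]
No factor $x^c-1$ vanishes at $\zeta_m$, because $c$ is coprime to $m$. This gives (a).

For (b), Fourier inversion on $G$ shows that $\alpha=0$.

For (c), suppose that $U(\alpha)$ is a root of unity. For each $b\in G$, so is its image under the automorphism $\zeta_m\mapsto\zeta_m^b$. Taking logarithms of absolute values gives $\sum_a\alpha_a\log|\zeta_m^{ab}-1|=0$. Multiply by $\overline{\chi(b)}=\chi(a)\overline{\chi(ab)}$ and sum over $b$:
\[
0=\sum_{a}\alpha_a\chi(a)\sum_b\overline{\chi(ab)}\log|\zeta_m^{ab}-1|=\chi(\alpha)\Lambda(\chi).
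\]
This contradicts Theorem~\ref{thm:dirichlet}.
\end{proof}

The next lemma is the reduction. The integers $M$ and $N$ in it depend on $k$ only.

\begin{lemma}\label{lem:reduction}
For every $k\ge2$ there are coprime squarefree integers $M$ and $N$, where $N$ has $k$ prime factors and $\log(MN)=O(k^5\log k)$, with the following property. To every graph $H$ with $k$ edges and maximum degree at most $4$ we can assign a divisor $m(H)>1$ of $M$ such that
\[
\Phi_N(\zeta_{m(H)})=1\iff H\text{ is not 3-colorable}.
\]
The map $H\mapsto m(H)$ has Boolean circuits of size $\poly(k)$.
\end{lemma}

\begin{proof}
Let $\cV$ be the set of nonzero vectors in $\F_3^k$ with at most four nonzero entries, so that $|\cV|=O(k^4)$. By Lemma~\ref{lem:primes}, we can assign to the vectors $v\in\cV$ distinct primes $\ell_v\equiv1\pmod 6$ with $13\le\ell_v\le\poly(k)$. Fix an element $\omega_v$ of order $3$ modulo $\ell_v$. Let $M=\prod_{v\in\cV}\ell_v$, so that $\log M=O(k^4\log k)$.

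By the Chinese remainder theorem and Linnik's theorem, for $j=1,\dots,k$ there is a prime $p_j\le M^{O(1)}$ with
\begin{equation}\label{eq:residues}
p_j\equiv\omega_v^{\,v[j]}\pmod{\ell_v}\qquad\text{for all }v\in\cV .
\end{equation}
These primes do not divide $M$. They are distinct, since $\cV$ contains the unit vectors. Put $N=p_1\cdots p_k$.

Now let $H$ be given as a list of $k$ edges, and orient each edge arbitrarily. We ignore isolated vertices. Identify each vertex with its signed incidence vector in $\F_3^k$, whose $j$-th entry is $1$ if the vertex is the head of edge $j$, is $-1$ if it is the tail, and is $0$ otherwise. These vectors are distinct, and they form a set $S\subseteq\cV$. Define
\[
m=m(H)=\prod_{v\in S}\ell_v .
\]
A circuit that stores the primes $\ell_v$ computes $m$ in size $\poly(k)$. By Lemma~\ref{lem:units}(a), $\Phi_N(\zeta_m)=U(\alpha)$ with $\alpha=\prod_{j=1}^k([p_j]-1)$.

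Let $\chi=\prod_{v\in S}\chi_v$ be any character modulo $m$, where $\chi_v$ is a character modulo $\ell_v$. It defines a coloring $c:S\to\F_3$ by $\chi_v(\omega_v)=\zeta_3^{c(v)}$. By \eqref{eq:residues},
\[
\chi(p_j)=\zeta_3^{\sum_{v\in S}c(v)v[j]}=\zeta_3^{\,c(\mathrm{head}(j))-c(\mathrm{tail}(j))}.
\]
Hence $\chi(\alpha)=\prod_j(\chi(p_j)-1)$ is nonzero exactly when $c$ is a proper coloring. There are two cases.
\begin{itemize}
\item $H$ is not 3-colorable. Then $\chi(\alpha)=0$ for all $\chi$, and Lemma~\ref{lem:units}(b) gives $\Phi_N(\zeta_m)=1$.
\item $H$ has a proper coloring $c$. For $v\in S$, the elements $\omega_v$ and $-1$ generate a subgroup of order $6$ modulo $\ell_v$. Its character with $\omega_v\mapsto\zeta_3^{c(v)}$ and $-1\mapsto1$ has $(\ell_v-1)/6\ge2$ extensions to $(\Z/\ell_v)^*$. Choose a nontrivial extension $\chi_v$. Then $\chi=\prod_{v\in S}\chi_v$ is primitive and even, and $\chi(\alpha)\ne0$. Lemma~\ref{lem:units}(c) gives $\Phi_N(\zeta_m)\ne1$.\qedhere
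\end{itemize}
\end{proof}

The field $\Q(\zeta_M)$ has exponential degree, so a small Boolean circuit cannot compute in it directly. The following lemma replaces it by one finite field that preserves all the tests we need.

\begin{lemma}\label{lem:field}
Let $2\le M\le2^b$. Let $\cT$ be a set of at most $2^b$ polynomials in $\Z[x]$, and let $h_1,h_2\in\Z[x]$. Suppose that all these polynomials have degree at most $2^b$ and weight at most $2^{2^b}$.Suppose also that $\tau(h_1),\tau(h_2)\le b$, or that \textnormal{GRH} holds and $L(h_1),L(h_2)\le b$.
Then there are a prime $P$ with $\poly(b)$ bits and an element $y\in\F_P$ such that:
\begin{enumerate}
\item[(a)] for every $T\in\cT$, we have $T(y)=0$ in $\F_P$ if and only if $T(\zeta_M)=0$;
\item[(b)] modulo $P$, both $h_1$ and $h_2$ have SLPs of length at most $b$ with constants from $\F_P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the product of those $T\in\cT$ with $T(\zeta_M)\ne0$. It has degree at most $2^{2b}$ and weight at most $2^{2^{2b}}$. Every other $T\in\cT$ is divisible by $\Phi_M$ in $\Z[x]$. So (a) holds whenever $\Phi_M(y)=0$ and $\Gamma(y)\ne0$.

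Suppose first that $\tau(h_1),\tau(h_2)\le b$. Then (b) holds for every $P$. The norm $\nu$ of $\Gamma(\zeta_M)$ is a nonzero integer with $|\nu|\le2^{2^{3b}}$, so it has at most $2^{3b}$ prime divisors. By Lemma~\ref{lem:primes}, there is a prime $P\equiv1\pmod M$ with $O(b)$ bits that does not divide $\nu$. Let $y\in\F_P$ have order $M$. Then $\Phi_M(y)=0$, so $\zeta_M\mapsto y$ defines a ring homomorphism $\Z[\zeta_M]\to\F_P$. Since $\Gamma(\zeta_M)$ divides $\nu$ in $\Z[\zeta_M]$, we get $\Gamma(y)\ne0$.

In the second case, replace the at most $4b$ constants in the two programs by unknowns, and add two more unknowns $y$ and $w$. Impose $\Phi_M(y)=0$ and $w\Gamma(y)=1$. Also require that the two programs output $h_1$ and $h_2$, with one equation for each coefficient in $x$. This system has a complex solution, and it meets the bounds of Theorem~\ref{thm:grh} with $t=O(b)$. A solution over $\F_P$ gives both (a) and (b).
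\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}:}
Take $M$ and $N_k=N$ from Lemma~\ref{lem:reduction}. Put $T=h-1$ if $h=\Phi_N$. If $h=\Psi_N$, put
\[
T=h-(x^N-1)=\Psi_N\cdot(1-\Phi_N).
\]
For a divisor $m>1$ of $M$ we have $\zeta_m^N\ne1$, and so $\Psi_N(\zeta_m)\ne0$. In both cases, therefore, $T(\zeta_m)=0$ exactly when $\Phi_N(\zeta_m)=1$.

Apply Lemma~\ref{lem:field} with $h_1=h_2=h$ and $\cT=\{T(x^{M/m}):m\mid M,\ m>1\}$. We can take $b=s+\poly(k)$. The Boolean circuit stores $M$, $N$, $P$, $y$ and the program for $h$ over $\F_P$. On input $H$, it computes $m=m(H)$ and then $T(y^{M/m})$, using the program and repeated squaring. It accepts if the result is nonzero. The circuit has size $\poly(s,k)$. Since $\zeta_M^{M/m}=\zeta_m$, Lemma~\ref{lem:reduction} shows that it accepts exactly the 3-colorable graphs.\qed

\paragraph{Proof of Corollary~\ref{cor:factors}:}
Let $N=N_k$. Part (a) follows from \eqref{eq:psi}. Part (b) follows because $\Phi_N$ is an irreducible factor of $x^N-1$. For the remaining parts, let
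\[
F(x)=\sum_{p\mid N}\ \sum_{j=0}^{p-1}x^{jN/p}.
\]
A geometric sum with $p$ terms takes $O(\log p)$ steps by doubling, so $\tau(F)=O(\log^2N)$. At an $N$-th root of unity $\theta$, the inner sum equals $p$ if $\theta^{N/p}=1$, and it equals $0$ otherwise. Hence $\gcd(x^N-1,F)=\Phi_N$, which gives (c).

Finally, $(x^N-1)y+F(x)$ has the factor $K(x,y)=\Psi_N(x)\,y+F(x)/\Phi_N(x)$. This factor is linear in $y$ with coprime coefficients, so it is irreducible over $\C$. Since $\Psi_N=K(x,1)-K(x,0)$, we get (d).\qed

\section{Lower Bounds for Radicals}\label{sec:rad}

Both proofs in this section use radicals that list the hitting sets of a set system. Let $\cP$ be a finite set of primes. For $C\subseteq\cP$ write $d_C=\prod_{p\in C}p$, and let $N=d_{\cP}$. For a nonempty family $\cA$ of nonempty subsets of $\cP$, define
\[
f_{\cA}=\prod_{A\in\cA}\big(x^{N/d_A}-1\big).
\]
Then $\tau(f_{\cA})=O(|\cA|\log N)$. A \emph{hitting set} is a subset of $\cP$ that meets every $A\in\cA$.

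\begin{lemma}[cf.\ \cite{Pla77}]\label{lem:hit}
We have $(x^N-1)/\rad(f_{\cA})=\prod_C\Phi_{d_C}$, where $C$ ranges over the hitting sets.
\end{lemma}

\begin{proof}
The factorization of $x^N-1$ into distinct irreducibles is $\prod_{C\subseteq\cP}\Phi_{d_C}$. The factor $\Phi_{d_C}$ divides $x^{N/d_A}-1$ exactly when $C\cap A=\emptyset$.
\end{proof}

For Theorem~\ref{thm:radical} we use a set system that describes all $n$-vertex graphs together with their vertex covers. By Lemma~\ref{lem:units}(a), $\Phi_{d_C}(\zeta_m)=1$ as soon as $C$ contains a prime that is $1$ modulo $m$. The modulus can therefore switch off every graph but one. The remaining factors are powers of a single number, and their exponents add up to a weighted count of vertex covers.

\paragraph{Proof of Theorem~\ref{thm:radical}:}
Assume (B), or assume (A) and GRH. The polynomial $\Psi_{N_k}$ has degree at least $2^{k-1}$. So in either case \eqref{eq:psi} gives it programs of length $\poly(k)$, and Theorem~\ref{thm:main} gives $\NP\subseteq\Ppoly$.

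For a graph $H$ on $\{1,\dots,n\}$, $n\ge2$, define
\[
Z(H)=\sum_{W\text{ a vertex cover of }H}(-2)^{|W|},\qquad\text{so that }|Z(H)|\le3^n .
\]
We construct circuits of size $\poly(n)$ that decide, given $H$ and an integer $z$ with $|z|\le3^n$, whether $Z(H)=z$.

Let $J$ be the set of pairs of vertices. Choose distinct primes $7\le\ell_{j,b}\le\poly(n)$ for $j\in J$ and $b\in\{0,1\}$, and let $M=15\prod_{j,b}\ell_{j,b}$. By Lemma~\ref{lem:primes}, there are distinct primes with $\poly(n)$ bits as follows.
\begin{itemize}
\item Primes $q_0,\dots,q_n$, each equal to $-1$ modulo $3$ and to $1$ modulo $M/3$.
\item For each $(j,b)$, a prime $s_{j,b}$ equal to $-1$ modulo $\ell_{j,b}$ and to $1$ modulo $M/\ell_{j,b}$.
\end{itemize}
Let $\cP$ consist of all these primes, and let $\cP_0=\cP\setminus\{q_1,\dots,q_n\}$. Their products are $N$ and $N_0$. Define families on $\cP_0$ and $\cP$, respectively, by
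\[
\cA_0=\big\{\{q_0\}\big\}\cup\big\{\{s_{j,0},s_{j,1}\}:j\in J\big\},
\qquad
\cA=\cA_0\cup\big\{\{q_u,q_v,s_{j,0}\}:j=\{u,v\}\in J\big\}.
\]
Let $R_0=\rad(f_{\cA_0})$ and $R=\rad(f_{\cA})$. Both have degree at least $N_0/q_0\ge2^n$. So under either form of the conjecture they have programs of length $\poly(n)$. Put $g_0=(x^{N_0}-1)/R_0$ and $g=(x^N-1)/R$.

Given $H$, let $b_j=1$ if $j$ is an edge and $b_j=0$ otherwise. Set
\[
m=15\prod_{j\in J}\ell_{j,b_j},
\qquad
\beta=([q_0]-1)\prod_{j\in J}([s_{j,b_j}]-1)\in\Z[(\Z/m)^*].
\]
We claim that
\begin{equation}\label{eq:count}
g_0(\zeta_m)=U(\beta),\qquad g(\zeta_m)=U(\beta)^{Z(H)}.
\end{equation}
Each prime $s_{j,1-b_j}$ is $1$ modulo $m$. By Lemmas~\ref{lem:hit} and~\ref{lem:units}(a), only the hitting sets that avoid all these primes contribute. For $\cA_0$ there is one such set, $C_0=\{q_0\}\cup\{s_{j,b_j}:j\in J\}$, and it contributes $U(\beta)$.

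For $\cA$, these sets are $C_0\cup\{q_v:v\in W\}$, where $W$ is a vertex cover of $H$. Indeed, $C_0$ meets $\{q_u,q_v,s_{j,0}\}$ exactly when $j$ is not an edge. All the $q_v$ equal $q_0$ modulo $m$, and $q_0^2\equiv1\pmod m$. Thus $([q_v]-1)([q_0]-1)=-2([q_0]-1)$. The cover $W$ therefore contributes $U((-2)^{|W|}\beta)$, which proves \eqref{eq:count}.

Next, choose an odd character modulo $3$ and modulo each $\ell_{j,b_j}$. Modulo $5$ there are nontrivial characters of both parities, so we can choose one that makes the product $\chi$ of all these characters even. Then $\chi$ is primitive, and $\chi(\beta)=(-2)^{|J|+1}\ne0$. By Lemma~\ref{lem:units}(c), $U(\beta)$ is not a root of unity. Hence $Z(H)=z$ if and only if $g(\zeta_m)=g_0(\zeta_m)^z$. Neither $R$ nor $R_0$ vanishes at $\zeta_m$, so this is equivalent to $T_z(\zeta_m)=0$, where
\[
T_z=\begin{cases}
(x^N-1)R_0^{\,z}-R\,(x^{N_0}-1)^z,& z\ge0,\\[2pt]
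(x^N-1)(x^{N_0}-1)^{-z}-R\,R_0^{-z},& z<0.
\end{cases}
\]
Apply Lemma~\ref{lem:field} with $h_1=R$, $h_2=R_0$, and the set of all $T_z(x^{M/m})$. Its size parameter is $\poly(n)$. Evaluating $T_z(y^{M/m})$ in $\F_P$ gives the required circuits.

Since $\NP\subseteq\Ppoly$, the unique $z$ that these circuits accept can be found bit by bit. So $Z$ has circuits of polynomial size.

It remains to count independent sets. Let $I(H;x)=\sum_Sx^{|S|}$, where $S$ ranges over the independent sets of $H$. Then $Z(H)=(-2)^nI(H;-1/2)$. Form $H_t$ by replacing each vertex with a clique of size $t$, and joining two cliques completely when their vertices are adjacent. Then $I(H_t;x)=I(H;tx)$. The values $Z(H_1),\dots,Z(H_{n+1})$ thus give $I(H;\cdot)$ at $n+1$ points, and interpolation gives $I(H;1)$. As this quantity is $\#$P-complete, $\PsP\subseteq\Ppoly$.\qed

\medskip
Under the constructive form, we may take a new radical for each graph. Its degree counts vertex covers. No efficient way is known to find the degree of a general SLP, but our radicals have a symmetry that reveals it.

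\paragraph{Proof of Theorem~\ref{thm:constructive}:}
Let $H$ be a graph with $n$ vertices and at least one edge, and let $r\le\poly(n)$ be an odd prime. We compute the number of vertex covers of $H$ modulo $r$.

By Lemma~\ref{lem:primes}, trial division finds distinct primes $p_v\equiv2\pmod r$ of size $\poly(n)$, one for each vertex $v$. Let $N$ be their product, and let $\cA$ consist of the sets $\{p_u,p_v\}$ for the edges $\{u,v\}$. Put $R=\rad(f_{\cA})$ and $D=\deg R$. Taking degrees in Lemma~\ref{lem:hit} gives
\begin{equation}\label{eq:degree}
N-D=\sum_{W\text{ a vertex cover}}\ \prod_{v\in W}(p_v-1)\equiv\#\{\text{vertex covers of }H\}\pmod r .
\end{equation}

The empty set is not a hitting set. So $R=(x-1)Q$, where $Q$ is a product of distinct polynomials $\Phi_d$ with $d\mid N$ and $d>1$. Each of these is palindromic, and hence $Q(x)=x^{D-1}Q(1/x)$. Differentiating at $x=1$ gives
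\begin{equation}\label{eq:palindrome}
2Q'(1)=(D-1)Q(1).
\end{equation}
For squarefree $d>1$, the value $\Phi_d(1)$ is $d$ if $d$ is prime and $1$ otherwise. Thus $1\le Q(1)\le N$ and $0\le Q'(1)\le N^2$.

Run the algorithm of Conjecture~\ref{con:rad}(C) on a program for $f_{\cA}$, padded so that the failure probability is at most $1/3$. Evaluate the returned program at $x=1+u$ in the ring $\Z[u]/(2N^2+1,\,u^3)$. If the algorithm succeeded, the result is $Q(1)u+Q'(1)u^2$. We recover both integers from their residues, and \eqref{eq:palindrome} gives $D$. With residues taken in $[-N^2,N^2]$, this also works if the program computes $-R$.

Repetition and a majority vote make the error probability exponentially small. By \eqref{eq:degree}, we obtain the count modulo $r$. The first $n+1$ odd primes $r$ determine it exactly. So a $\#$P-complete function can be computed in randomized polynomial time, and $\PsP\subseteq\BPP$. The reverse inclusion always holds.\qed

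\section{Proof of Theorem~\ref{thm:division}}\label{sec:div}

With a PosSLP oracle, we can evaluate $A/B$ very close to a root of unity, where the denominator does not vanish. We use the fact that polynomially many exact arithmetic operations and comparisons on rationals can be simulated in $\mathrm{P}^{\PosSLP}$, however long the numbers become \cite{ABKM}. Elements of $\Q(\ii)$ are stored as pairs of rationals.

\paragraph{Proof of Theorem~\ref{thm:division}:}
Take $M$, $N$ and $m=m(H)$ from Lemma~\ref{lem:reduction}. The advice consists of $M$, $N$, the circuit for $m(\cdot)$, and programs of length $s=\poly(k)$ for $A$ and $B$. We must decide whether $\Phi_N(\zeta_m)=1$. We use three estimates.
\begin{itemize}
\item The algebraic integer $\Phi_N(\zeta_m)-1$ has at most $M$ conjugates, each of absolute value at most $2^{N+1}$. If it is nonzero, its absolute value is therefore at least $\eta=2^{-(N+1)M}$.
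\item On the disk $|z|\le2$ we have $|\Phi_N'(z)|\le N3^N$.
\item Distinct roots of $B$ are at distance at least $2^{-2^{O(s)}}$. This is Mahler's separation bound \cite{Mah}, applied to the squarefree part of $B$.
\end{itemize}
Choose $t=\poly(k)$ such that $\delta=2^{-2^t}$ is smaller than this root distance and $2\delta N3^N\le\eta/4$.

Compute a point of $\Q(\ii)$ within $1/(8m)$ of $\zeta_m$, which needs only $O(\log m)$ bits. Then apply Newton's iteration $z\mapsto z-(z^m-1)/(mz^{m-1})$. It maps $\zeta_m(1+\epsilon)$ to $\zeta_m(1+\epsilon')$, where
\[
\epsilon'=\frac{(1+\epsilon)^{1-m}-1-(1-m)\epsilon}{m}.
\]
For $|\epsilon|\le1/(8m)$, Taylor's theorem gives $|\epsilon'|\le m|\epsilon|^2$. After $t$ steps, each of $O(\log m)$ operations, we have a point $z_0$ within $\delta$ of $\zeta_m$.

At least one of $z_0$ and $z_0+\delta$ is not a root of $B$. Find such a point $z$ by testing both, and compute $\Phi_N(z)=A(z)/B(z)$. This value is within $\eta/4$ of $\Phi_N(\zeta_m)$. Hence $H$ is 3-colorable exactly when $|\Phi_N(z)-1|^2>\eta^2/4$. The numbers $\delta$ and $\eta$ are obtained by repeated squaring, so the whole computation takes $\poly(k)$ operations.\qed

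\begin{thebibliography}{99}

\bibitem{ABKM} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen and P.~B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.} 38(5), 2009.

\bibitem{Bur00} P.~B\"urgisser. Cook's versus Valiant's hypothesis. \emph{Theoret. Comput. Sci.} 235(1), 2000.

\bibitem{Bur04} P.~B\"urgisser. The complexity of factors of multivariate polynomials. \emph{Found. Comput. Math.} 4(4), 2004.

\bibitem{BJ} P.~B\"urgisser and G.~Jindal. On the hardness of PosSLP. In \emph{Proc. SODA}, 2024.

\bibitem{BHM} B.~Bzd\c{e}ga, A.~Herrera-Poyatos and P.~Moree. Cyclotomic polynomials at roots of unity. \emph{Acta Arith.} 184, 2018.

\bibitem{DA} I.~Doron-Arad. On the hardness of training deep neural networks discretely. In \emph{Proc. AAAI}, 2025. arXiv:2412.13057.

\bibitem{DM} I.~Doron-Arad and E.~Mossel. Why ReLU? A bit-model dichotomy for deep network training. arXiv:2602.19017, 2026.

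\bibitem{DSS} P.~Dutta, N.~Saxena and A.~Sinhababu. Discovering the roots: uniform closure results for algebraic classes under factoring. \emph{J. ACM} 69(3), 2022.

\bibitem{GJS} M.~R. Garey, D.~S. Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.} 1(3), 1976.

\bibitem{GKS} J.~von zur Gathen, M.~Karpinski and I.~Shparlinski. Counting curves and their projections. \emph{Comput. Complexity} 6, 1996.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63(4), 2001.

\bibitem{Kal} E.~Kaltofen. Factorization of polynomials given by straight-line programs. In \emph{Randomness and Computation}, JAI Press, 1989.

\bibitem{KL} R.~M. Karp and R.~J. Lipton. Some connections between nonuniform and uniform complexity classes. In \emph{Proc. STOC}, 1980.

\bibitem{Koi} P.~Koiran. Hilbert's Nullstellensatz is in the polynomial hierarchy. \emph{J. Complexity} 12(4), 1996.

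\bibitem{Lin} Yu.~V. Linnik. On the least prime in an arithmetic progression I, II. \emph{Mat. Sbornik} 15, 1944.

\bibitem{Lip} R.~J. Lipton. Straight-line complexity and integer factorization. In \emph{Proc. ANTS}, 1994.

\bibitem{LS} R.~J. Lipton and L.~J. Stockmeyer. Evaluation of polynomials with super-preconditioning. \emph{J. Comput. System Sci.} 16(2), 1978.

\bibitem{Mah} K.~Mahler. An inequality for the discriminant of a polynomial. \emph{Michigan Math. J.} 11, 1964.

\bibitem{Mei} A.~Meiburg. $\exists\mathbb{R}\subseteq\mathsf{CH}$. arXiv:2610.10514, 2026.

\bibitem{Pla77} D.~A. Plaisted. Sparse complex polynomials and polynomial reducibility. \emph{J. Comput. System Sci.} 14(2), 1977.

\bibitem{Pla84} D.~A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. \emph{Theoret. Comput. Sci.} 31, 1984.

\bibitem{Val} L.~G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.} 8(3), 1979.

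\bibitem{Was} L.~C. Washington. \emph{Introduction to Cyclotomic Fields}, second edition. Springer, 1997.

\end{thebibliography}
\end{document}
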